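\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\sG}{\mathsf G}
\newcommand{\sE}{\mathsf E}
\newcommand{\sD}{\mathsf D}
\newcommand{\sV}{\mathsf V}
\newcommand{\sT}{\mathsf T}

\title{\bf On the Spectrum of Widom's Matrix and a Sum Rule for the Three Massive Chiral Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Widom's method gives the kernels of the massive chiral orthogonal and symplectic ensembles in terms of the unitary kernel and the inverse of a matrix $W$ of order $N_f+1$, where $N_f$ is the number of distinct non-zero masses. We ask what the masses do to the eigenvalues of $W$. We treat all massive Laguerre weights with positive real exponents, the exponent at the origin included. For every even matrix size $N>N_f$, the eigenvalues are real, those different from $1$ are exactly doubly degenerate, and all lie between $\sin^2\frac{\pi}{2N_f+2}$ and $1$. The characteristic polynomial is determined by an exact sum rule, valid for every $N$: the $\beta=2$ partition function is a positive sum, over subsets of the flavors, of products of a $\beta=1$ and a $\beta=4$ partition function. For even $N$ we obtain $2^{-N_f}\le Z^{(1)}Z^{(4)}/(2^NZ^{(2)})\le1$. Both lower bounds are optimal when $N$, the masses and the exponents are allowed to vary. In the microscopic limit the sum rule gives two bilinear identities among the finite-volume partition functions of the three patterns of chiral symmetry breaking.
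\end{abstract}

\section{Introduction}

Chiral Random Matrix Theory models the low-lying Dirac spectrum of a gauge theory in a finite volume \cite{SV}. There are three ensembles, labelled by the Dyson index $\beta=1,2,4$, one for each pattern of chiral symmetry breaking \cite{V}. In the microscopic limit their massive partition functions become integrals over three different Goldstone manifolds. These partition functions and the associated correlators have been computed one ensemble at a time; see \cite{SmV,NN,AK} for $\beta=1,4$.

The kernels of the three ensembles are nevertheless closely related. \c Sener and Verbaarschot \cite{SeV} and Widom \cite{W} wrote the $\beta=1$ and $\beta=4$ kernels as the unitary kernel plus finitely many corrections. Akemann and Damgaard \cite{AD} pointed out that such relations should entail identities among the partition functions of different effective theories. Abild-Pedersen and Vernizzi \cite{AV} carried out Widom's construction for $N_f$ massive flavors. Their corrections depend on a matrix $B$ of double integrals, which they left unevaluated, and on the inverse of a matrix of order $n=N_f+1$ built from $B$. We call the latter {\em Widom's matrix} and denote it by $W$. Without masses $W=1$. It is natural to ask where the masses can move its eigenvalues. Can they become complex, or come arbitrarily close to zero?

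Control of $W^{-1}$ is a central difficulty in the universality proofs that use Widom's method. For polynomial potentials it was obtained at large $N$ by delicate estimates \cite{DG,DGKV}. Stojanovic \cite{St} observed that $\det W$ is the square of $Z^{(1)}Z^{(4)}/(2^NZ^{(2)})$. This was used in \cite{KS,Sh} to bound the determinant as $N\to\infty$, with constants that depend on the potential. We know of no earlier result that locates the individual eigenvalues at finite $N$ for non-classical weights.

We show that for the massive weights the spectrum of $W$ is real and lies in $[\sin^2(\pi/2n),1]$, uniformly in the masses, their multiplicities and the even size $N\ge n$. Behind this lies an identity of independent interest, eq.~(\ref{sumrule}). The product $Z^{(1)}Z^{(4)}$ is only the first term of a finite positive sum that equals $2^NZ^{(2)}$ exactly. In each further term a subset of the flavors is moved from the orthogonal to the symplectic theory. We also evaluate $B$ in terms of the same partition functions.

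The proof of the sum rule uses the superposition of two orthogonal ensembles, an idea of Dyson and Gunson \cite{Gu} developed by Forrester and Rains \cite{FR1}. They proved that the resulting relations among the three ensembles hold essentially only for the classical weights. We avoid this obstruction by placing one additional eigenvalue between consecutive points $-m_i^2$ of the negative axis. The reality of the spectrum follows from the compound-matrix argument of Gantmacher and Krein \cite{GK}, applied to minors of even order only. In form, the sum rule recalls the blowup relations \cite{NY}, which express conformal blocks of central charge $1$ bilinearly through those of central charge $-2$ \cite{BS}. Those are infinite sums over shifts of an internal parameter, and we do not use them.

Section 2 fixes the ensembles and Section 3 recalls Widom's formulas. The sum rule is derived in Section 4, the matrix $B$ in Section 5, and the spectrum of $W$ in Section 6. Section 7 treats the microscopic limit. Three technical steps are proved in the appendices. We assume throughout that the weight vanishes at the origin, which excludes topological charges $0$ and $1$ of the orthogonal ensemble. Potentials other than the Gaussian one are not considered.

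\section{Massive chiral ensembles}

Let $n=N_f+1$, let $m_1>\dots>m_{N_f}>m_n=0$, and put $b_i=-m_i^2$. Thus $b_1<\dots<b_n=0$, and the origin is treated as one more flavor. Our weights on $(0,\infty)$ are
\begin{equation}\label{u}
u(x)=e^{-cx}\prod_{i=1}^n(x-b_i)^{s_i},\qquad c>0,\quad s_1,\dots,s_n>0 .
\end{equation}
The chiral orthogonal ensemble of \cite{AV} with topological charge $\nu\ge2$ has weight $u$, with $s_n=(\nu-1)/2$ and all other $s_i=1$. The symplectic one has weight $u^2$, with $s_n=\nu+1/2$ and all other $s_i=1/2$. Degenerate masses correspond to larger exponents.

For a finite set $U\subset\mathbb R$ let $\Delta(U)$ be the product of the distances between its points. For two sets let $[U,U']=\prod_{a\in U,\,a'\in U'}|a-a'|$. The partition functions are the ordered integrals
\begin{equation}
Z^{(\beta)}_M[v]=\int_{0<x_1<\dots<x_M}\Delta(x)^\beta\prod_{j=1}^Mv(x_j)\,dx_j ,
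\end{equation}
equal to $1$ for $M=0$ and to $0$ for $M<0$. For $I\subset\{1,\dots,n\}$ we write
\[
b_I=\{b_i:i\in I\},\qquad s_I=\prod_{i\in I}s_i,\qquad \chi_I(x)=\prod_{i\in I}(x-b_i).
\]
The subscript on $b$ and $\chi$ is omitted when $I$ is the full set. Fix $N\ge1$. For $|I|\equiv N \pmod 2$ define
\begin{equation}\label{ZI}
Z^{(2)}=Z^{(2)}_N[u^2],\qquad Z^{(1)}_I=Z^{(1)}_{N+|I|}[u/\chi_I],\qquad Z^{(4)}_I=Z^{(4)}_{(N-|I|)/2}[u^2\chi_I^2],
\end{equation}
\begin{equation}\label{pI}
p_I=s_I\,\Delta(b_I)^2\,\frac{Z^{(1)}_I\,Z^{(4)}_I}{2^N\,Z^{(2)}} .
\end{equation}

\section{Widom's formulas for $\beta=1$ and $\beta=4$}

In this section and in Sections 5 and 6, $N$ is even and $N\ge n$. Let $(f,h)=\int_0^\infty fh$. Let $\cH$ be the space of functions $qu$ with $q$ a polynomial of degree less than $N$. The orthogonal projection $K$ onto $\cH$ has the unitary kernel $K(x,y)$. Let $D$ be differentiation and $\varepsilon$ the operator with kernel $\frac12\sgn(x-y)$. Since $s_n>0$, every $f\in\cH$ has an integrable derivative and $\varepsilon f'=f$.

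For $i=1,\dots,n$ define $\psi_i\in\cH$ and $\psi_{n+i}$ by
\begin{equation}
(\psi_i,qu)=q(b_i)\quad\text{for all } qu\in\cH,\qquad \psi_{n+i}=s_i\,(1-K)\frac{u}{x-b_i}.
\end{equation}
In both cases $(x-b_i)\psi/u$ is a polynomial of degree at most $N$, orthogonal with weight $u^2$ to all polynomials of degree at most $N-2$. Up to normalization, these are therefore the functions used in \cite{W,AV}. From (\ref{u}),
\begin{equation}\label{modH}
(qu)'\equiv\sum_{i=1}^n q(b_i)\,\frac{s_i\,u}{x-b_i}\pmod{\cH}.
\end{equation}
Hence $(1-K)DK=\sum_i\psi_{n+i}\otimes\psi_i$. Adding the transpose gives $[D,K]=\sum A_{ij}\,\psi_i\otimes\psi_j$ with the matrix $A$ below. In $n\times n$ blocks, Widom's matrices are
\begin{equation}
A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad J=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad B=\big[(\varepsilon\psi_i,\psi_j)\big]_{i,j=1}^{2n},\quad C=J+BA .
\end{equation}
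Let $A_0$ consist of the first $n$ columns of $A$, and $C_0$ of the first $n$ rows of $C$. The upper left block of $C$, called $C_{00}$ in \cite{W,AV}, is our matrix
\begin{equation}\label{Wdef}
W_{ij}=\delta_{ij}+(\varepsilon\psi_i,\psi_{n+j}),\qquad i,j=1,\dots,n.
\end{equation}
Theorem 2 of \cite{W} gives the scalar kernels of the orthogonal ensemble ($N$ eigenvalues, weight $u$) and of the symplectic ensemble ($N/2$ eigenvalues, weight $u^2$):
\begin{align}
S^{(1)}(x,y)&=K(x,y)-\sum_{i\le n,\;j\le 2n}[AC(1-BAC)^{-1}]_{ji}\,\psi_i(x)\,\varepsilon\psi_j(y),\label{S1}\\
S^{(4)}(x,y)&=K(x,y)-\sum_{i>n,\;j\le 2n}[A_0W^{-1}C_0]_{ij}\,\psi_i(x)\,\varepsilon\psi_j(y).\label{S4}
\end{align}
We shall see that $1-BAC$ is block triangular with diagonal blocks $1$ and $W^T$. Thus $W$ governs both inversions.

\section{A sum rule for $N_f$ massive fermions}

Here $N\ge1$ is arbitrary. We first collect two classical facts about interlacing sets. We then compute one integral in two ways.

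\subsection*{Interlacing sets}

Let $\cO=\{o_k\}$ and $\cE=\{e_k\}$ satisfy $o_1<e_1<o_2<\dots<o_M<e_M$. Put
\begin{equation}\label{phi}
\phi(z)=\frac{\prod_e(z-e)}{\prod_o(z-o)}=1-\sum_{o}\frac{\xi_o}{z-o}.
\end{equation}
Then
\[
\xi_o=\frac{[\{o\},\cE]}{[\{o\},\cO\setminus\{o\}]},\qquad
\phi'(e)=\sum_o\frac{\xi_o}{(e-o)^2}=\frac{[\{e\},\cE\setminus\{e\}]}{[\{e\},\cO]}.
\]
For fixed $\cO$ the map $\cE\mapsto\xi$ is a bijection onto $(0,\infty)^M$. Its Jacobian is $\Delta(\cE)/\Delta(\cO)$, and $\sum\xi_o=\sum e-\sum o$. This change of variables turns $\prod_o\int_0^\infty\xi_o^{\sigma_o-1}e^{-c\xi_o}d\xi_o$, with $\sigma_o>0$, into the Laguerre form of the Dixon--Anderson integral (see \cite{FR2,F}):
\begin{multline}\label{DA}
\int\Delta(\cE)\prod_{k=1}^M\Big(\exp(-ce_k)\prod_o|e_k-o|^{\sigma_o-1}\,de_k\Big)\\
=\prod_o\frac{\Gamma(\sigma_o)\exp(-co)}{c^{\sigma_o}}\prod_{o<o'}(o'-o)^{\sigma_o+\sigma_{o'}-1}.
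\end{multline}
The integral runs over all $\cE$ that interlace with $\cO$ as above.

Secondly, the matrix
\begin{equation}\label{H}
H_{oe}=\frac{1}{e-o}\sqrt{\frac{\xi_o}{\phi'(e)}}
\end{equation}
is orthogonal. Indeed, its columns are unit eigenvectors, with the distinct eigenvalues $e$, of the symmetric matrix $[o\,\delta_{oo'}+\sqrt{\xi_o\xi_{o'}}]$. Let $U\subset\cO$ and $U'\subset\cE$ have equal size. Put $S=U\cup(\cE\setminus U')$, and let $S^c$ be its complement in $\cO\cup\cE$. Cauchy's determinant gives
\begin{equation}\label{cauchy}
(\det H_{U,U'})^2=\frac{[U,\cE\setminus U']\,[U',\cO\setminus U]}{[U,\cO\setminus U]\,[U',\cE\setminus U']}=\frac{\Delta(S)\,\Delta(S^c)}{\Delta(\cO)\,\Delta(\cE)} .
\end{equation}

\subsection*{The three partition functions}

Consider the configurations
\begin{equation}\label{conf}
b_1<g_1<b_2<\dots<g_{n-1}<b_n=0<x_0<y_1<x_1<\dots<y_N<x_N .
\end{equation}
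The sets $\cO=b\cup y$ and $\cE=g\cup x$ interlace, and each has $n+N$ points. Let $d\mu$ be Lebesgue measure in the variables $g,x,y$, multiplied by one factor
\[
\hat u(z)=e^{-cz}\prod_i|z-b_i|^{s_i-1}
\]
for each variable. On the positive axis $\hat u=u/\chi$. Let $\mathcal C$ be the right side of (\ref{DA}) for $\cO=b$ and $\sigma_{b_i}=s_i$.

Integrate $\Delta(\cE)\prod_e\hat u(e)$ over $\cE$ by (\ref{DA}), with $\sigma_{b_i}=s_i$ and $\sigma_{y_j}=1$. The result is $\mathcal Cc^{-N}\Delta(y)\prod_j u(y_j)$. Moreover $\Delta(\cO)\prod_j\hat u(y_j)=\Delta(b)\Delta(y)\prod_j u(y_j)$. Therefore
\begin{equation}\label{norm}
\mathcal N:=\int\Delta(\cO)\Delta(\cE)\,d\mu=\mathcal C\,c^{-N}\Delta(b)\,Z^{(2)} .
\end{equation}
We write $\langle\cdot\rangle$ for the average with respect to $\mathcal N^{-1}\Delta(\cO)\Delta(\cE)\,d\mu$. Under this measure $y$ is the unitary ensemble with weight $u^2$. The $c\xi_o$ are Gamma variables of shape $\sigma_o$, independent of each other and of $y$.

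For any $I\subset\{1,\dots,n\}$ let
\begin{equation}
\Xi_I=\sum_S\Delta(S)\,\Delta(S^c),
\end{equation}
summed over the sets $S\subset\cO\cup\cE$ of size $n+N$ whose non-positive points are exactly $g\cup b_I$. Put $k=|I|$. Such an $S$ has $N+1-k$ positive points, and $S^c$ has $N+k$. Summing over the splittings and integrating over the $2N+1$ ordered positive points is the same as integrating over the two ordered groups independently. Hence $\int\Xi_I\,d\mu$ is a product of two integrals. The one belonging to $S^c$ is
\begin{equation}\label{factor1}
\Delta(b_{I^c})\,Z^{(1)}_{N+k}[\hat u\,\chi_{I^c}]=\Delta(b_{I^c})\,Z^{(1)}_{N+k}[u/\chi_I].
\end{equation}

For the other, suppose that $N-k=2L\ge0$. Label the positive points of $S$ as $x'_0<y'_1<\dots<y'_L<x'_L$. Then
\[
\Delta(S)=\Delta(b_I\cup y')\,\Delta(g\cup x')\,[b_I\cup y',g\cup x'] .
\]
The set $g\cup x'$ interlaces with $b\cup y'$. We integrate it out by (\ref{DA}), with exponent $s_i+1$ at $b_i$ for $i\in I$, exponent $s_i$ for $i\notin I$, and exponent $2$ at each $y_j'$. This gives
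\[
\mathcal C\,c^{-N}s_I\,\Delta(b_I)^2\,[b_I,b_{I^c}]\;\Delta(y')^3\prod_j(u\chi\chi_I)(y'_j).
\]
The remaining factors are $\Delta(b_I)\Delta(y')\prod_j(u\chi_I/\chi)(y'_j)$. The integral belonging to $S$ is therefore
\begin{equation}\label{factor2}
\mathcal C\,c^{-N}s_I\,\Delta(b_I)^3\,[b_I,b_{I^c}]\;Z^{(4)}_L[u^2\chi_I^2].
\end{equation}
Multiply (\ref{factor1}) by (\ref{factor2}) and use $\Delta(b)=\Delta(b_I)\Delta(b_{I^c})[b_I,b_{I^c}]$. We obtain
\begin{equation}\label{first}
\int\Xi_I\,d\mu=2^N\mathcal N\,p_I\qquad\text{for } |I|\equiv N \pmod 2 .
\end{equation}
This also holds for $|I|\ge N+2$, when both sides vanish.

\subsection*{Summing over the flavors}

Let $\Pi$ be the orthogonal projection onto the span of the columns $x_0,\dots,x_N$ of $H$. It has rank $N+1$. Let $Q$ be its $n\times n$ block indexed by $b$, so that $0\le Q\le1$. Since $1-\Pi$ has rank $n-1$,
\begin{equation}\label{singular}
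\det(1-Q)=0 .
\end{equation}
In (\ref{cauchy}) the condition $S\supset g$ means $U'\subset x$. By the Cauchy--Binet formula, the sum of $(\det H_{U,U'})^2$ over these $U'$ is $\det\Pi_{U,U}$. Let $t=\diag(t_1,\dots,t_n)$, and let $\hat t$ be $t$ extended by $N$ ones on the diagonal. Then
\begin{equation}\label{second}
\sum_I\frac{\Xi_I}{\Delta(\cO)\Delta(\cE)}\prod_{i\in I}t_i=\det(1+\hat t\,\Pi)=2^{N+1}\det\Big(1-Q+\frac{1+t}{2}\,Q\Big).
\end{equation}
The last step uses $1+\hat t\,\Pi=\big(1+\tfrac12(\hat t-1)\Pi\big)(1+\Pi)$. Eq.~(\ref{second}) is a refinement of Gunson's identity \cite[Lemma 4.1]{FR1}.

For a diagonal matrix $\tau$, define numbers $w_X$, $X\subset\{1,\dots,n\}$, by
\begin{equation}\label{wX}
\big\langle\det(1-Q+\tau Q)\big\rangle=\sum_Xw_X\prod_{i\in X}\tau_i .
\end{equation}
For a matrix with $0\le Q<1$, each coefficient of $\det(1-Q+\tau Q)$ is $\det(1-Q)$ times a principal minor of $Q(1-Q)^{-1}$. It is thus non-negative, and by continuity the same is true for $0\le Q\le1$. Setting $\tau=1$ gives $\sum w_X=1$, and (\ref{singular}) gives $w_\emptyset=0$.

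Now average (\ref{second}) and compare with (\ref{first}). This yields (\ref{mixture}) below. The other assertions follow from it, because a non-empty set $X$ has $2^{|X|-1}$ subsets of each parity.

\begin{theorem}\label{thm1}
Let $u$ be a weight (\ref{u}) and let $N\ge1$. The numbers $w_X$ form a probability distribution on the non-empty subsets of $\{1,\dots,n\}$, and for $|I|\equiv N\pmod2$,
\begin{equation}\label{mixture}
p_I=\sum_{X\supset I}2^{1-|X|}\,w_X .
\end{equation}
In particular,
\begin{equation}\label{sumrule}
2^NZ^{(2)}_N[u^2]=\sum_{|I|\equiv N\ (\mathrm{mod}\ 2)}s_I\,\Delta(b_I)^2\;Z^{(1)}_{N+|I|}[u/\chi_I]\;Z^{(4)}_{(N-|I|)/2}[u^2\chi_I^2].
\end{equation}
For even $N$ no term exceeds the one with $I=\emptyset$, and
\begin{equation}\label{bounds}
2^{-N_f}\le\frac{Z^{(1)}_N[u]\;Z^{(4)}_{N/2}[u^2]}{2^N\,Z^{(2)}_N[u^2]}\le1 .
\end{equation}
\end{theorem}

For example, with $u=x(x+1)e^{-x}$ and $N=2$, eq.~(\ref{sumrule}) reads $\frac{117}{8}=\frac{33}{4}\cdot\frac74+\frac3{16}$. The upper bound in (\ref{bounds}) is not a general property of log-concave weights. For $e^{-|x|}$ on the real line and $N=2$ the ratio is $3/2$.

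\section{The matrix $B$}

We return to even $N\ge n$. Let $\omega(f,h)=(\varepsilon f,h)$, which is antisymmetric. De Bruijn's formulas \cite{dB} state that
\begin{equation}\label{dB}
\Pf[\omega(x^jv,x^lv)]=2^{-L}Z^{(1)}_{2L}[v],\qquad \Pf[(x^jv,(x^lv)')]=2^{-L}Z^{(4)}_L[v^2],
\end{equation}
where $0\le j,l<2L$, and $v(0)=0$ in the second formula. In the basis $f_j=x^ju$, $0\le j<N$, of $\cH$ put
\[
\sG_{jl}=(f_j,f_l),\quad \sE_{jl}=\omega(f_j,f_l),\quad \sD_{jl}=(f_j,f_l'),\quad \sV_{ij}=(\psi_i,f_j)=b_i^{\,j}.
\]
Then $\det\sG=Z^{(2)}$, the matrices $\sE$ and $\sD$ are invertible by (\ref{dB}), and $\sV$ has rank $n$. The reduced form
\[
\omega_N(f,h)=\omega(f,h)-\sum_{j,l}\omega(f,f_j)\,(\sE^{-1})_{jl}\,\omega(f_l,h)
\]
vanishes when either argument lies in $\cH$. We introduce two antisymmetric $n\times n$ matrices,
\begin{equation}\label{PR}
P=\sV\sD^{-1}\sV^T,\qquad R_{ij}=s_is_j\;\omega_N\Big(\frac u{x-b_i},\frac u{x-b_j}\Big).
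\end{equation}

\subsection*{Reduction to $P$ and $R$}

Since $\varepsilon f_j'=f_j$, we have $\omega(f_j',f_l)=\sG_{jl}$ and $\omega(f_j',f_l')=\sD_{jl}$. Evaluate $\omega_N(f_j',f_l')$ once from the definition and once from (\ref{modH}). This gives
\begin{equation}
\sD+\sG\sE^{-1}\sG=\sV^TR\,\sV .
\end{equation}
The operator $T=K\varepsilon KD$ on $\cH$ has the matrix $\sT=-\sG^{-1}\sE\sG^{-1}\sD$. Hence
\begin{equation}\label{Tinv}
\sT^{-1}=1-\sD^{-1}\sV^TR\,\sV,\qquad \sV\sT^{-1}=(1-PR)\sV .
\end{equation}
On the other hand $Tf=f-\sum_j(\psi_j,f)\,K\varepsilon\psi_{n+j}$. Pairing with $\psi_i$ and using (\ref{Wdef}) gives $\sV\sT=W\sV$. As $\sV$ has rank $n$, it follows that $W=(1-PR)^{-1}$.

The off-diagonal blocks of $B$ are $W-1$ and $1-W^T$, by (\ref{Wdef}). The coordinates of $\psi_1,\dots,\psi_n$ in the basis $f_j$ are the columns of $\sG^{-1}\sV^T$. So the upper left block is
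\[
\sV\sG^{-1}\sE\sG^{-1}\sV^T=-\sV\sT\sD^{-1}\sV^T=-WP .
\]
Let $B'$ be the lower right block. We have $\sum_i\sV_{ij}\psi_{n+i}=f_j'-Kf_j'$, and $KD$ has the matrix $\sG^{-1}\sD$. Expanding $\omega$ on these differences gives
\[
\sV^TB'\,\sV=\sD-2\sD+\sD\sT=\sD(1-\sT^{-1})\sT=\sV^TRW\sV ,
\]
so $B'=RW$.

Using $W^TR=RW$ and $1-W^T=-RWP$, we now find
\[
C=\begin{pmatrix}1\\R\end{pmatrix}W\begin{pmatrix}1&-P\end{pmatrix},\qquad C^2=C,\qquad
1-BAC=\begin{pmatrix}1&0\\-RW&W^T\end{pmatrix}.
\]
The coefficient matrices in (\ref{S1}) and (\ref{S4}) are therefore
\begin{equation}\label{coeff}
AC(1-BAC)^{-1}=\begin{pmatrix}R&-RP\\1&-P\end{pmatrix},\qquad A_0W^{-1}C_0=\begin{pmatrix}0&0\\1&-P\end{pmatrix}.
\end{equation}

\subsection*{Minors of $P$ and $R$}

Define the $m\times m$ determinants
\begin{equation}\label{ID}
\mathcal I_m(v_1,v_2)=\det[\omega(x^jv_1,x^lv_2)],\qquad \mathcal D_m(v_1,v_2)=\det[(x^jv_1,(x^lv_2)')],
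\end{equation}
with $0\le j,l<m$. Let $I,I'$ have the same even size $k$.

The list $f_0,\dots,f_{N-1}$, followed by $u/(x-b_i)$ for $i\in I$, arises from the list $x^ju/\chi_I$, $0\le j<N+k$, by a linear substitution of determinant $(-1)^{k/2}\Delta(b_I)$. Since $\omega_N$ is a Schur complement, we obtain with (\ref{dB})
\begin{align}
\det R_{I,I'}&=s_Is_{I'}\,\Delta(b_I)\Delta(b_{I'})\,\frac{\mathcal I_{N+k}(u/\chi_I,u/\chi_{I'})}{\mathcal I_N(u,u)},\label{minorR}\\
\Pf R_{I,I}&=(-\tfrac12)^{k/2}\,s_I\,\Delta(b_I)\,Z^{(1)}_I/Z^{(1)}_\emptyset .\label{pfR}
\end{align}

For $P$ we use the monic polynomials $1,x,\dots,x^{k-1},\chi_I,x\chi_I,\dots,x^{N-k-1}\chi_I$. Let $\mathsf S_I$ be the unitriangular matrix whose columns are their coefficients. The rows $I$ of $\sV\mathsf S_I$ consist of a $k\times k$ Vandermonde matrix followed by zeros. Write $\sD^{-1}=\mathsf S_I(\mathsf S_{I'}^T\sD\mathsf S_I)^{-1}\mathsf S_{I'}^T$. Jacobi's formula for the minors of an inverse, and its Pfaffian version, then give
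\begin{align}
\det P_{I,I'}&=\Delta(b_I)\Delta(b_{I'})\,\frac{\mathcal D_{N-k}(u\chi_{I'},u\chi_I)}{\mathcal D_N(u,u)},\label{minorP}\\
\Pf P_{I,I}&=(-2)^{k/2}\,\Delta(b_I)\,Z^{(4)}_I/Z^{(4)}_\emptyset .\label{pfP}
\end{align}
The sign comes from $\Pf(X^{-1})=(-1)^{k/2}/\Pf X$ for a $k\times k$ antisymmetric $X$. In particular $\Pf P_{I,I}\,\Pf R_{I,I}=p_I/p_\emptyset$.

Finally, the standard expansion of a block Pfaffian gives
\begin{equation}\label{block}
\det(1-zPR)=\Pf\begin{pmatrix}zP&1\\-1&-R\end{pmatrix}^{2}=\Big(\sum_{|I|\ \mathrm{even}}z^{|I|/2}\,\Pf P_{I,I}\,\Pf R_{I,I}\Big)^2 .
\end{equation}
By (\ref{Tinv}) and (\ref{dB}), $\det W=\det\sT=p_\emptyset^2$, which is Stojanovic's formula. Since $(1-z)W+z=W(1-zPR)$, we have proved the following.

\begin{theorem}\label{thm2}
Let $u$ be a weight (\ref{u}) and let $N\ge n$ be even. The antisymmetric matrices $P$ and $R$ have, for $i\ne j$, the entries
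\begin{equation}\label{entries}
P_{ij}=2(b_i-b_j)\,\frac{Z^{(4)}_{\{i,j\}}}{Z^{(4)}_\emptyset},\qquad R_{ij}=\frac{s_is_j}{2}\,(b_i-b_j)\,\frac{Z^{(1)}_{\{i,j\}}}{Z^{(1)}_\emptyset}.
\end{equation}
In terms of them,
\begin{equation}
W=(1-PR)^{-1},\qquad B=\begin{pmatrix}-WP&W-1\\1-W^T&RW\end{pmatrix}.
\end{equation}
The characteristic polynomial of $W$ is given by
\begin{equation}\label{char}
\det\big((1-z)W+z\big)=F(z)^2,\qquad F(z)=\sum_{|I|\ \mathrm{even}}p_I\,z^{|I|/2}.
\end{equation}
\end{theorem}

Setting $z=1$ gives a second proof of (\ref{sumrule}) for these $N$. By (\ref{coeff}), the kernels no longer require any inversion:
\begin{align}
S^{(1)}&=K-\sum_{i=1}^n\psi_i\otimes\varepsilon\psi_{n+i}+\sum_{i,j=1}^nR_{ij}\,\psi_i\otimes\varepsilon\psi_j,\\
S^{(4)}&=K-\sum_{i=1}^n\psi_{n+i}\otimes\varepsilon\psi_i+\sum_{i,j=1}^nP_{ij}\,\psi_{n+i}\otimes\varepsilon\psi_{n+j}.
\end{align}
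Formulas of this shape, with antisymmetric coefficients defined through an inverse matrix, were found in \cite{DGKV} for polynomial potentials. Eq.~(\ref{entries}) evaluates the coefficients in the massive case.

\section{The spectrum of $W$}

Appendix A shows that the determinants (\ref{ID}) occurring in (\ref{minorR}) and (\ref{minorP}) are strictly positive. Thus {\em every minor of even order of $P$ and of $R$ is positive}. By the Cauchy--Binet formula the same holds for $-PR=W^{-1}-1$.

Order the eigenvalues of $-PR$ so that $|\eta_1|\ge\dots\ge|\eta_n|$. Let $k\le n$ be even. The matrix of all $k\times k$ minors of $-PR$ has positive entries, and its eigenvalues are the products of $k$ of the $\eta$'s with distinct indices. By Perron's theorem it has a simple positive eigenvalue that strictly exceeds all others in modulus. Hence $\eta_k\ne0$, and
\begin{equation}\label{gap}
|\eta_k|>|\eta_{k+1}|\qquad(k\text{ even},\ k<n).
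\end{equation}
If $n$ is odd then $\det P=0$, so $\eta_n=0$.

By (\ref{block}), $\prod_j(1+z\eta_j)=(F(z)/p_\emptyset)^2$. Every non-zero eigenvalue therefore has even multiplicity, and (\ref{gap}) forces $\eta_{2j-1}=\eta_{2j}$. This number is real, since otherwise its conjugate would be a third eigenvalue of the same modulus. It is positive, since $F$ has no positive zero.

The eigenspace of $\eta_{2j}$ has the same dimension as the kernel of the block matrix in (\ref{block}) at $z=-1/\eta_{2j}$. That matrix is antisymmetric of even order, so this dimension is even, hence equal to two. Thus $W$ is diagonalizable, and its eigenvalues $1/(1+\eta_j)$ lie in $(0,1]$.

For the lower bound we insert (\ref{mixture}) into (\ref{char}):
\begin{equation}\label{Fw}
F(t^2)=\sum_Xw_X\Big[\Big(\frac{1+t}2\Big)^{|X|}+\Big(\frac{1-t}2\Big)^{|X|}\Big].
\end{equation}
With $t=i\tan\theta$ this becomes
\begin{equation}
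\det(W-\sin^2\theta)=4\cos^{2n}\theta\,\Big(\sum_Xw_X\,\frac{\cos(|X|\theta)}{(2\cos\theta)^{|X|}}\Big)^2 .
\end{equation}
The sum is strictly positive for $0\le\theta<\pi/2n$. So $W$ has no eigenvalue below $\sin^2(\pi/2n)$.

Appendix B constructs weights for which $w_{\{1,\dots,n\}}$ is arbitrarily close to $1$. Along such a sequence, $F(t^2)$ tends to $2^{-n}[(1+t)^n+(1-t)^n]$. The zeros of this polynomial are the points $t=i\tan\theta$ with $\cos n\theta=0$. We arrive at the answer to our question.

\begin{theorem}\label{thm3}
Let $u$ be a weight (\ref{u}) with $n=N_f+1\ge2$, let $N\ge n$ be even, and put $r=\lfloor n/2\rfloor$. Then $W$ is diagonalizable. Its spectrum consists of $r$ real eigenvalues
\begin{equation}
\sin^2\frac{\pi}{2n}\le\lambda_1<\lambda_2<\dots<\lambda_r<1,
\end{equation}
each of multiplicity two, together with a simple eigenvalue $1$ if $n$ is odd. Moreover $\lambda_1\cdots\lambda_r=p_\emptyset\ge2^{-N_f}$.

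For each $n$ there is a sequence of even sizes and of weights (\ref{u}), with real exponents growing with $N$, along which $\lambda_j\to\sin^2\frac{(2j-1)\pi}{2n}$ for all $j$ and $p_\emptyset\to2^{-N_f}$. Both lower bounds are therefore optimal in the class (\ref{u}).
\end{theorem}

With one mass, $W$ is thus a scalar between $\frac12$ and $1$, namely the ratio in (\ref{bounds}).

\section{The microscopic limit}

We now take simple flavors in the orthogonal theory,
\begin{equation}
u(x)=x^{\alpha/2}e^{-x/2}\prod_{f=1}^{N_f}\Big(x+\frac{\zeta_f}{N}\Big),\qquad\alpha>0,
\end{equation}
and let $N\to\infty$ with the rescaled squared masses $\zeta_f$ fixed. Put $\zeta_n=0$ and $\gamma=\alpha+2N_f$. Then $s_I=\alpha/2$ if $n\in I$, and $s_I=1$ otherwise. The unitary theory has $N_f$ pairs of flavors and topological charge $\alpha$. In $Z_I^{(1)}$ the charge is $\alpha-1$ if $n\in I$ and $\alpha+1$ otherwise.

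We use the Laguerre case of Kaneko's integral \cite{Ka}, \cite[Ch.~13]{F}. For $a>-1$,
\begin{equation}\label{kaneko}
\frac{Z^{(\beta)}_M\big[x^ae^{-\beta x/2}\prod_{f=1}^\ell(x+z_f)\big]}{Z^{(\beta)}_M[x^{a+\ell}e^{-\beta x/2}]}=\sum_\kappa\frac{[-M]_\kappa}{[2(a+\ell)/\beta]_\kappa}\,\frac{C^{(\beta/2)}_\kappa(-z)}{|\kappa|!}.
\end{equation}
Here $\kappa$ runs over the partitions with at most $\ell$ parts, and $[d]_\kappa=\prod_j(d-2(j-1)/\beta)_{\kappa_j}$. The Jack polynomials are normalized by $\sum_{|\kappa|=j}C_\kappa(z)=(\sum z_f)^j$.

The ratio $[-M]_\kappa/(-M)^{|\kappa|}$ tends to $1$ and lies between $0$ and $(1+2\ell/M)^{|\kappa|}$. If $Mz\to\tilde z$, dominated convergence shows that (\ref{kaneko}) tends to the entire function
\[
{}_0F_1^{(\beta/2)}(d;\tilde z)=\sum_\kappa\frac{C^{(\beta/2)}_\kappa(\tilde z)}{[d]_\kappa\,|\kappa|!},\qquad d=\frac{2(a+\ell)}{\beta}.
\]
Divided by their values at $\zeta=0$, the partition functions (\ref{ZI}) therefore converge to
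\begin{equation}\label{Ztilde}
\begin{aligned}
\tilde Z^{(2)}&={}_0F_1^{(1)}\big(\gamma;\ \zeta,\zeta\big),\\
\tilde Z^{(1)}_I&={}_0F_1^{(1/2)}\big(\gamma-2|I|;\ \zeta_{I^c}\big),\\
\tilde Z^{(4)}_I&={}_0F_1^{(2)}\big(\tfrac\gamma2+|I|;\ \tfrac14\zeta,\tfrac14\zeta,\tfrac14\zeta_I,\tfrac14\zeta_I\big).
\end{aligned}
\end{equation}
The entry $\zeta_n=0$ is omitted from these lists of arguments. The factor $\frac14$ arises from the rescaling $x\to2x$ and from $M\sim N/2$. Up to normalization and the powers of the masses due to zero modes, (\ref{Ztilde}) are the finite-volume partition functions of the three effective theories \cite{SmV,NN}.

Let $\Omega_k$ be the value of $Z^{(1)}_IZ^{(4)}_I/(2^NZ^{(2)})$ at $\zeta=0$, which depends on $I$ only through $k=|I|$. Appendix C shows that
\begin{equation}\label{Omega}
\frac{\Omega_k}{N^{k(k-1)}}\longrightarrow\tilde\Omega_k=2^k\prod_{l=0}^{k-1}\frac{\Gamma(\gamma-2l)}{\Gamma(\gamma+2l+1)} .
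\end{equation}
The power of $N$ is cancelled exactly by $\Delta(b_I)^2=N^{-k(k-1)}\Delta(\zeta_I)^2$, where $\Delta(\zeta_I)$ includes $\zeta_n=0$ if $n\in I$. So every term of the sum rule survives. We may take the limit along even or along odd $N$. Coinciding or vanishing masses are then included by continuity.

\begin{theorem}\label{thm4}
For $\alpha>0$ and $\zeta_1,\dots,\zeta_{N_f}\ge0$,
\begin{equation}\label{micro}
\begin{aligned}
\tilde Z^{(2)}&=\sum_{|I|\ \mathrm{even}}\tilde\Omega_{|I|}\,s_I\,\Delta(\zeta_I)^2\,\tilde Z^{(1)}_I\tilde Z^{(4)}_I\\
&=\sum_{|I|\ \mathrm{odd}}\tilde\Omega_{|I|}\,s_I\,\Delta(\zeta_I)^2\,\tilde Z^{(1)}_I\tilde Z^{(4)}_I ,
\end{aligned}
\end{equation}
and $2^{-N_f}\tilde Z^{(2)}\le\tilde Z^{(1)}_\emptyset\tilde Z^{(4)}_\emptyset\le\tilde Z^{(2)}$.
\end{theorem}

For one flavor, with $\gamma=\alpha+2$, the first identity reads
\begin{multline}
{}_0F_1^{(1)}(\gamma;\zeta,\zeta)={}_0F_1(\gamma;\zeta)\;{}_0F_1^{(2)}\big(\tfrac\gamma2;\tfrac\zeta4,\tfrac\zeta4\big)\\
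+\frac{2\zeta^2}{\gamma^2(\gamma^2-1)(\gamma+2)}\;{}_0F_1^{(2)}\big(\tfrac\gamma2+2;\tfrac\zeta4,\tfrac\zeta4,\tfrac\zeta4,\tfrac\zeta4\big).
\end{multline}

Widom's matrix has a limit as well. For distinct non-zero masses, (\ref{entries}) gives $PR\to\tilde P\tilde R$ along even $N$, where
\begin{equation}
\tilde P_{ij}=(\zeta_j-\zeta_i)\frac{\tilde Z^{(4)}_{\{i,j\}}}{\tilde Z^{(4)}_\emptyset},\qquad \tilde R_{ij}=\tilde\Omega_2\,s_is_j\,(\zeta_j-\zeta_i)\frac{\tilde Z^{(1)}_{\{i,j\}}}{\tilde Z^{(1)}_\emptyset}.
\end{equation}
Since $\det(1-PR)\ge1$, it follows that $W\to(1-\tilde P\tilde R)^{-1}$, with spectrum in $[\sin^2(\pi/2n),1]$. This step does not need the exchange of the limit with the integrals defining $B$, which was left open in \cite{AV}.

\section{Conclusions}

For the weights (\ref{u}) and even $N\ge n$, the eigenvalues of Widom's matrix are real and stay away from zero by an amount that depends only on the number of distinct masses. They are determined by the terms of a sum rule in which flavors pass from the orthogonal to the symplectic theory. In the microscopic limit this sum rule relates all three finite-volume partition functions, for any number of flavors and arbitrary masses.

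The extremal weights of Appendix B have large exponents. We have not determined the best constants for fixed exponents, such as those of simple flavors. It would also be interesting to derive (\ref{micro}) directly from the integrals over the Goldstone manifolds.

\appendix

\section{Two positive determinants}

Let $v_1,v_2$ have the form (\ref{u}), with the same $c$ and $b_i$ but possibly different exponents. Let $m$ be even. We prove that $\mathcal I_m(v_1,v_2)>0$ if all exponents exceed $-1$, and that $\mathcal D_m(v_1,v_2)>0$ if all exponents are positive.

The case $m=0$ is trivial. For $v_1=v_2$ both determinants are squares of non-zero Pfaffians, by (\ref{dB}). They depend continuously on the exponents, which range over convex sets. It thus suffices to show that they never vanish.

Suppose that $\mathcal I_m=0$. Then there is a real polynomial $q\ne0$ of degree less than $m$ such that $h=\varepsilon(qv_2)$ is orthogonal to $x^jv_1$ for all $j<m$. So $h$ changes sign at least $m$ times in $(0,\infty)$. But $h'=qv_2$ has at most $m-1$ zeros there, so $h$ has at most $m$ zeros in $[0,\infty]$. Hence $h$ has exactly $m$ sign changes and does not vanish at $0$ or $\infty$. As $m$ is even, $h(0)$ and $h(\infty)$ have the same sign. This contradicts $h(0)=-h(\infty)$.

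Suppose that $\mathcal D_m=0$. Then there is a real polynomial $q\ne0$ of degree less than $m$ such that $(qv_2)'$ is orthogonal to $x^jv_1$ for all $j<m$. Write $(qv_2)'=q_1v_2/\chi$, where $q_1\ne0$ is a polynomial of degree at most $m+n-1$. Extend $v_2$ to the negative axis by using $|x-b_i|$ in (\ref{u}). The same formula then holds on each interval $(b_i,b_{i+1})$, and $qv_2$ vanishes at both ends. By Rolle's theorem $q_1$ has a zero $g_i$ in each of these $n-1$ intervals. Thus $q_1=q_2\prod_i(x-g_i)$ with $\deg q_2\le m$.

The measure
\[
d\rho=v_1v_2\,\chi^{-1}\prod_{i=1}^{n-1}(x-g_i)\,dx
\]
is positive on $(0,\infty)$ and has all moments. With respect to it, $q_2$ is orthogonal to all polynomials of degree less than $m$. After rescaling $q$, the polynomial $q_2$ is therefore the monic orthogonal polynomial of degree $m$, and has $m$ simple positive zeros. Let $q_3$ be the polynomial of degree less than $m$ that interpolates $1/v_1$ at these zeros. The remainder formula gives
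\[
\frac1{v_1(x)}-q_3(x)=\frac{(1/v_1)^{(m)}(\tilde x)}{m!}\,q_2(x)\qquad\text{for some }\tilde x>0 .
\]
Since $(x-b)^{-\sigma}=\Gamma(\sigma)^{-1}\int_0^\infty t^{\sigma-1}e^{-t(x-b)}dt$, the function $1/v_1$ is a superposition of real exponentials with a positive density. Its derivatives of even order are thus positive. Consequently
\[
0=\int_0^\infty(qv_2)'\,dx=\int\frac{q_2}{v_1}\,d\rho=\int q_2\Big(\frac1{v_1}-q_3\Big)d\rho>0,
\]
a contradiction.

\section{Extremal weights}

By (\ref{wX}), $w_{\{1,\dots,n\}}=\langle\det Q\rangle\ge1-\langle\tr(1-Q)\rangle$. By (\ref{H}),
\begin{equation}\label{trace}
\tr(1-Q)=\sum_{l=1}^{n-1}\frac1{\phi'(g_l)}\sum_{i=1}^n\frac{\xi_{b_i}}{(g_l-b_i)^2}.
\end{equation}
We show that the average of (\ref{trace}) can be made arbitrarily small.

Fix $\Lambda>1$ and $L>1$. Choose $b_i=1-\Lambda^{2(n-i)}$, and put $\bar g_l=1-\Lambda^{2(n-l)-1}\in(b_l,b_{l+1})$. Let
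\[
h(z)=h_0\,\frac{\prod_l(z-\bar g_l)}{\prod_i(z-b_i)}=\sum_i\frac{r_i}{z-b_i},\qquad Y(z)=\sqrt{(z-1)(z-L)}\sim z .
\]
The constant $h_0>0$ is chosen so that $\varrho=|Y|h/\pi$ is a probability density on $[1,L]$. All $r_i$ are positive by interlacing, and $Y<0$ on $(-\infty,1)$. Take
\[
c=N\sum_ir_i,\qquad s_i=Nr_i\,|Y(b_i)| .
\]
Then $u=e^{-NV}$ with $V$ independent of $N$. The function $V'-Yh$ is analytic off $[1,L]$ and vanishes at infinity. Its jump across $[1,L]$ shows that
\begin{equation}\label{stieltjes}
\int\frac{\varrho(y)\,dy}{z-y}=V'(z)-Y(z)h(z).
\end{equation}
So $V(x)-\int\log|x-y|\,\varrho(y)dy$ decreases on $(0,1)$, is constant on $[1,L]$, and increases on $(L,\infty)$. Hence $\varrho$ is the equilibrium density of the unitary ensemble with weight $u^2$. By the law of large numbers for such ensembles \cite[Sect.~5.5]{HP}, the empirical distribution of $y_1,\dots,y_N$ converges weakly to $\varrho$, in probability.

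Recall that $c\xi_{b_i}$ is a Gamma variable of shape $s_i$, so $c\xi_{b_i}/N\to r_i|Y(b_i)|$. The $c\xi_{y_j}$ are independent exponential variables of mean $1$, independent of $y$. By (\ref{phi}) and (\ref{stieltjes}), $(c/N)\phi\to Yh$ and $(c/N)\phi'\to(Yh)'$ in probability, uniformly on compact subsets of the intervals $(b_l,b_{l+1})$. In each interval $g_l$ is the only zero of $\phi$, and $Yh$ changes sign at $\bar g_l$. Hence $g_l\to\bar g_l$. Since (\ref{trace}) is bounded by $n$,
\begin{equation}\label{limtrace}
\lim_{N\to\infty}\langle\tr(1-Q)\rangle=\sum_{l=1}^{n-1}\frac{\sum_ir_i\,|Y(b_i)|\,(\bar g_l-b_i)^{-2}}{|Y(\bar g_l)|\sum_ir_i\,(\bar g_l-b_i)^{-2}} .
\end{equation}

Next let $L\to\infty$. The ratios $r_i/h_0$ do not change, and $Y(b_i)/Y(\bar g_l)\to a_{il}:=\Lambda^{l-i+1/2}$. Also $\bar g_l-b_i=(1-\bar g_l)(a_{il}^2-1)$. Finally let $\Lambda\to\infty$. Then $r_i/h_0\sim\Lambda^{1-i}$, so the $l$-th term of (\ref{limtrace}) is asymptotic to
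\[
\frac{\sum_ia_{il}^2\,(a_{il}^2-1)^{-2}}{\sum_ia_{il}\,(a_{il}^2-1)^{-2}} .
\]
The numerator is $O(\Lambda^{-1})$, while the term $i=l+1$ of the denominator exceeds $\Lambda^{-1/2}$. The ratio tends to zero, as required.

\section{Normalization factors}

The Laguerre form of Selberg's integral \cite[Ch.~4]{F}, together with the duplication formula when $\beta=1$, gives
\begin{align*}
Z^{(1)}_{2L}[x^{a/2}e^{-x/2}]&=4^L\prod_{l=0}^{L-1}(2l)!\;\Gamma(a+2l+2),\\
Z^{(4)}_{L}[x^{a}e^{-x}]&=\prod_{l=0}^{L-1}(2l+1)!\;\Gamma(a+2l+1),\\
Z^{(2)}_{N}[x^{a}e^{-x}]&=\prod_{j=0}^{N-1}j!\;\Gamma(a+j+1).
\end{align*}
In $\Omega_k$ these occur with $(2L,a)=(N+k,\gamma-2k)$, with $(2L,a)=(N-k,\gamma+2k)$, and with $a=\gamma$, respectively. Cancelling common factors, we find $\Omega_0=1$ for even $N$ and $\Omega_1=2/\gamma$ for odd $N$. For $k+2\le\min(n,N)$ we find
\[
\frac{\Omega_{k+2}}{\Omega_k}=\frac{4\,\Gamma(\gamma-2k)\,\Gamma(\gamma-2k-2)}{\Gamma(\gamma+2k+1)\,\Gamma(\gamma+2k+3)}\cdot\frac{(N+k)!\;\Gamma(\gamma+N+k+1)}{(N-k-1)!\;\Gamma(\gamma+N-k)} .
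\]
The first factor is $\tilde\Omega_{k+2}/\tilde\Omega_k$. The second is asymptotic to $N^{4k+2}$, and $4k+2=(k+2)(k+1)-k(k-1)$. Eq.~(\ref{Omega}) follows by induction on $k$.

\end{document}
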